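\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vm}{\mathcal{V}^{\mathrm{m}}}
\newcommand{\Vnz}{\mathcal{V}^{\mathrm{nz}}}

\title{A Short Proof of the Hypergraph Communication Bounds\\
for Sparse Matrix-Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Ballard, Druinsky, Knight, and Schwartz on sparse matrix-matrix multiplication. For algorithms that evaluate and sum the nontrivial scalar products, a hypergraph partitioning problem determines the optimal communication cost. It does so up to a logarithmic factor on a parallel machine, and up to a constant factor on a sequential machine with at least three words of fast memory, provided the sequential bound is nonzero.

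Both lower bounds come from following each matrix entry through an execution. The argument allows recomputation and uses no dominator sets, $S$-partitions, or pebbling theorems. For the parallel upper bound, one greedy pairing rule replaces the prescribed broadcast and reduction trees. The rule also sharpens the result: on $p$ fully connected processors, each taking part in one transfer at a time, a lower bound of $q$ is matched by a cost of $O(q+\log p)$ instead of $O(q\log p)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse matrix-matrix multiplication (SpGEMM) underlies multigrid solvers and many graph algorithms. It usually spends more time moving data than doing arithmetic, and how much data must move depends on where the nonzeros lie.

\citet{BDKS16} captured this dependence with a hypergraph, for the class of algorithms that evaluate and sum all nontrivial scalar products. Their main result has two halves. On $p$ processors, a load-balanced algorithm moves at least $q$ words along its critical path, where $q$ is the least possible maximum number of cut nets meeting one part of a balanced partition. This is tight within a factor $O(\log p)$ (their Thm.~4.5). With a fast memory of $M\ge3$ words, a sequential algorithm moves at least $M(h-1)$ words, where $h$ is the least number of parts in a partition whose parts each meet at most $2M$ nets of each matrix. This is tight within a constant factor when $h>1$ (their Thm.~4.10).

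In this paper we prove both halves, including tightness, without relying on any cited result. We simplify the original proof in two places.

The first is the sequential lower bound. The original passes from an algorithm to a computation graph, invokes Hong and Kung's lemma to obtain an $S$-partition of that graph, estimates dominator sets and minimum sets, and converts the $S$-partition into a hypergraph partition. We read the hypergraph partition directly from the execution. All we need is that each multiplication is joined to its three matrix entries by chains of words, and that different entries use different words (Sec.~\ref{sec:model}). The same fact gives the parallel lower bound.

The second is the parallel upper bound. The original runs binary-tree broadcasts and reductions in synchronized levels. We pair processors greedily and let a weight decide which member of each pair sends (Sec.~\ref{sec:parallel}). There are no trees or levels to set up, and there is no contention left to resolve. One inequality bounds the cost by $O(q+\log p)$.

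The remaining two steps, counting cut nets at a processor and blocking a sequential computation (Sec.~\ref{sec:sequential}), were already short, and we keep their ideas. Sec.~\ref{sec:related} identifies the other ideas we borrow, and Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The hypergraph, the two partitioning problems, and the bounds reproved here are due to \citet{BDKS16}. Their model extends the hypergraph models for sparse matrix-vector multiplication initiated by \citet{CA99}.

The idea of cutting a sequential execution after every $M$ transfers goes back to \citet{HK81}. \citet{ITT04} and \citet{BDHS11} applied it without computation graphs, counting the operands that enter and leave a segment in order to bound its number of multiplications. Our Lem.~\ref{lem:seqLB} uses this count. \citet{SLLG17} sharpened the method for dense matrices, after transforming the algorithm to use only fused multiply-adds. Closest to our sequential lower bound is the work of \citet[Sec.~3]{DGKDZ26}, who derive instance-specific SpGEMM bounds from the fact that a segment touches at most $2M$ entries of each matrix. These last two papers work in models without recomputation, whereas the theorem of \citet{BDKS16} covers recomputation and arbitrary summation orders. We handle both by tracing back from the outputs, with no transformation of the algorithm.

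Efficient schedules for overlapping broadcasts are also known. \citet{KKW04} gave a constant-factor approximation for multicasting many items when each node takes part in one transfer at a time. \citet[Lem.~3.1]{GKSSV24} route the operands and partial sums of a sparse product in a number of rounds proportional to the load plus a logarithm. They use sorted arrays of requests, intermediate processors, edge colorings, and disjoint trees. We therefore claim no priority for an additive logarithm in routing. Our contribution is the short proof of Lem.~\ref{lem:allreduce}, which we have not seen elsewhere.

That proof combines three familiar devices. The maximality argument is the one used for greedy edge coloring and for list scheduling \citep{Graham66}. Exponential weights are standard in online load balancing \citep{AAFPW97}. Running a reduction backward to obtain a broadcast is folklore.

\section{Hypergraph Model for SpGEMM}
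\label{sec:model}

\subsection{Notation and Assumptions}
\label{sec:notation}

We write $[p]=\{1,\dots,p\}$, take logarithms to base $2$, and allow partitions to have empty parts. Matrix entries lie in a set with a commutative, associative addition and a multiplication, where $0$ is neutral for addition and absorbing for multiplication. Let $\C=\A\B$. A product $a_{ik}b_{kj}$ is \emph{nontrivial} if both factors are nonzero, and $c_{ij}$ counts as a nonzero if it has a nontrivial product. As in \citet{BDKS16}, $\A$ and $\B$ have no zero rows or columns. Hence every nonzero is involved in a nontrivial product.

A \emph{word} is a value kept in one memory from its creation until it is discarded. At the start there is one \emph{initial} word for each nonzero of $\A$ and $\B$. An \emph{algorithm} is a finite sequence of operations, depending only on the nonzero structures. Each operation discards a word or creates a word from existing ones, its \emph{parents}, in one of three ways.
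\begin{enumerate}
\item A \emph{copy} duplicates a word. A copy into a different memory is a \emph{transfer}.
\item An \emph{evaluation} multiplies words holding $a_{ik}$ and $b_{kj}$, giving a partial sum of $c_{ij}$.
\item An \emph{addition} combines partial sums of one entry $c_{ij}$ into a new partial sum of $c_{ij}$.
\end{enumerate}
In (2) and (3), the parents and the result are in the same memory. At the end, each nonzero $c_{ij}$ is held in a \emph{final} word. The algorithm must evaluate and sum every nontrivial $a_{ik}b_{kj}$, so this final word is, or descends from, the result of an evaluation of that product. Any value may be recomputed.

This description includes the sequential algorithms of \citet[Sec.~4.2]{BDKS16}, which are red-blue pebblings of computation graphs: placing a red or blue pebble creates a word in fast or slow memory, respectively.

\subsection{Fine-Grained Hypergraph Model}

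\begin{definition}[{\citealp[Def.~3.1]{BDKS16}}]
The vertex set is $\V=\Vm\cup\Vnz$. It has a \emph{multiplication vertex} $v_{ikj}\in\Vm$ for each nontrivial product $a_{ik}b_{kj}$, and a \emph{nonzero vertex} in $\Vnz$ for each nonzero of $\A$, $\B$, and $\C$. Each nonzero also has a \emph{net}, consisting of its nonzero vertex and the multiplication vertices that involve it. Thus $v_{ikj}$ lies in the \emph{input nets} of $a_{ik}$ and $b_{kj}$ and in the \emph{output net} of $c_{ij}$.
\end{definition}

We give every word exactly one \emph{label}. An initial word and its copies are labeled by the net of that input entry, and a partial sum of $c_{ij}$ is labeled by the net of $c_{ij}$. A \emph{trail} of a net $n$ is a sequence of words labeled $n$, each a parent of the next. A trail can change memories only by a transfer, and trails of different nets share no word.

\begin{lemma}
\label{lem:trail}
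In any algorithm we can select one evaluation for each $v\in\Vm$ with the following property. For each input net containing $v$, a trail leads from its initial word to an operand of the evaluation. For the output net containing $v$, a trail leads from the result of the evaluation to its final word.
\end{lemma}
\begin{proof}
For $v_{ikj}$, select an evaluation of $a_{ik}b_{kj}$ that gives rise to the final word of $c_{ij}$. Its operands come from initial words by copies, and its result leads to the final word by copies and additions. These operations preserve labels.
\end{proof}

\section{Communication Lower Bounds}

\subsection{Parallel Lower Bound}
\label{sec:parallel}

The parallel machine has $p$ fully connected processors, each with a private memory of unrestricted size. An algorithm is \emph{associated} with a partition $\{\V_1,\dots,\V_p\}$ of $\V$ if, for each $x$, the products in $\V_x$ are evaluated only by processor $x$, and the initial or final words of the nonzeros in $\V_x$ are in its memory. We say that $x$ \emph{owns} these nonzeros.

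A processor takes part in one transfer at a time. The \emph{critical-path cost} is the length of a longest time-ordered chain of transfers in which consecutive transfers share a processor. A \emph{round} is a set of transfers between disjoint pairs of processors. A chain contains at most one transfer from each round, so an algorithm that runs in $T$ rounds costs at most $T$.

\begin{definition}
Given a partition $\{\V_1,\dots,\V_p\}$, a net is \emph{cut} if it meets at least two parts, and $Q_x$ is the set of cut nets meeting $\V_x$. For $\delta,\epsilon\in[0,p-1]$, the partition and its associated algorithms are \emph{$(\delta,\epsilon)$-load balanced} if
\[
|\V_x\cap\Vnz|\le(1+\delta)\frac{|\Vnz|}{p}
\quad\text{and}\quad
|\V_x\cap\Vm|\le(1+\epsilon)\frac{|\Vm|}{p}
\qquad\text{for all }x\in[p].
\]
Let $\Pi_{\delta,\epsilon}$ be the set of these partitions.
\end{definition}

\begin{lemma}
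\label{lem:parLB}
An algorithm associated with a partition has critical-path cost at least $\max_x|Q_x|$.
\end{lemma}
\begin{proof}
If $n\in Q_x$, then $\V_x$ separates the nonzero vertex of $n$ from some multiplication vertex of $n$. The trail joining them (Lem.~\ref{lem:trail}) has exactly one end at processor $x$, so $x$ sends or receives a word labeled $n$. This gives $|Q_x|$ distinct transfers at $x$, and they form a chain.
\end{proof}

The upper bound rests on one primitive, which serves for inputs and outputs alike.

\begin{lemma}
\label{lem:allreduce}
Let $(P_n)$ be a family of nonempty sets of processors, with each processor in at most $q$ of them. Suppose each member of $P_n$ has a value for $n$. Then in at most $12q+8\log p$ rounds, every member of every $P_n$ can obtain the sum of the values for $n$.
\end{lemma}
\begin{proof}
Initially every member of $P_n$ \emph{holds} $n$, and every processor has weight $1$. Repeat the following round as long as some $n$ has two holders.
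\begin{quote}
Choose a maximal set of disjoint pairs of processors, each pair holding some common $n$. In each pair, the heavier processor (break ties arbitrarily) sends its value for that $n$ and stops holding $n$. The other adds the value to its own. Multiply the sender's weight by $1/2$ and the receiver's by $3/2$.
\end{quote}
The receiver gains no more weight than the sender loses, so the total weight stays at most $p$. A processor sends at most $q$ times. If it receives $r$ times, then
\[
(3/2)^r\,2^{-q}\le p,
\]
and $3/2>\sqrt2$ gives $r\le2q+2\log p$. Each processor is therefore paired in at most $3q+2\log p$ rounds. Two processors paired in the last round have held their common $n$ from the start, so by maximality at least one of them is paired in every round. Hence there are at most $6q+4\log p$ rounds.

Now each $n$ has one holder, whose value is the required sum. Every other member of $P_n$ has sent for $n$ exactly once, to a member that sends for $n$ later or never. Replaying the rounds in reverse order, with each transfer reversed, thus copies the sum to all of $P_n$.
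\end{proof}

The weights and pairs depend only on the sets $P_n$. They are fixed when the algorithm is designed and need no communication. We can now prove the parallel half of the result.

\begin{theorem}
\label{thm:parallel}
Suppose $\Pi_{\delta,\epsilon}$ is nonempty, and let
\[
q=\min_{\{\V_1,\dots,\V_p\}\in\Pi_{\delta,\epsilon}}\ \max_{x\in[p]}|Q_x|.
\]
Every $(\delta,\epsilon)$-load balanced algorithm has critical-path cost at least $q$. Some such algorithm has cost at most $\min\{24q+16\log p,\ 40\,q\log p\}$.
\end{theorem}
\begin{proof}
Lem.~\ref{lem:parLB} gives the lower bound. For the upper bound, take an optimal partition and let $P_n$ be the set of processors whose parts meet $n$. Processor $x$ lies in $P_n$ for exactly $|Q_x|\le q$ cut nets $n$.

First apply Lem.~\ref{lem:allreduce} to the cut input nets, with the owner supplying the entry and the other members supplying $0$. Each processor can then evaluate its products. Next apply the lemma to the cut output nets, with each member supplying the sum of its own products for that entry, or $0$ if it has none. Uncut nets are handled locally, and transfers and additions of the placeholder zeros are skipped. Every owner now has its outputs, after at most $24q+16\log p$ rounds.

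If $q=0$, nothing is sent. Otherwise $q\ge1$ and $p\ge2$, so $24q+16\log p\le40\,q\log p$.
\end{proof}

Thm.~\ref{thm:parallel} contains Thm.~4.5 of \citet{BDKS16}, and shows that their bound is tight within a constant factor whenever $q\ge\log p$. The additive term cannot be dropped. Let $\A$ be $1$-by-$1$ and $\B$ be a dense row of length $p\ge2$, and take $\epsilon=0$ and $\delta=p-1$. Each processor evaluates one product, and only the net of $a_{11}$ has to be cut, so $q=1$. But $a_{11}$ must reach all $p$ processors, while chains of at most $T$ transfers bring it to at most $2^T$ of them.

The tree construction of \citet[Lem.~4.3]{BDKS16} has a further property that is not part of their theorem: processor $x$ moves $O(|Q_x|)$ words in total. For our schedule, the weight argument gives only $O(|Q_x|+\log p)$ for this quantity.

\subsection{Sequential Lower Bound}
\label{sec:sequential}

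The sequential machine has a fast memory of $M\ge3$ words, where all arithmetic takes place, and an unbounded slow memory, which holds the initial and final words. A transfer into fast memory is a \emph{load}, and a transfer out of it is a \emph{store}. The \emph{cost} of an algorithm is its number of transfers.

\begin{definition}
A partition of $\V$ is \emph{admissible} if each part meets at most $2M$ nets of each of $\A$, $\B$, and $\C$.
\end{definition}

\begin{lemma}
\label{lem:seqLB}
An algorithm of cost $L$ yields an admissible partition with at most $L/M+1$ parts.
\end{lemma}
\begin{proof}
Cut the algorithm after every $M$th transfer. This gives at most $L/M+1$ segments, each with at most $M$ transfers. Assign each multiplication vertex to the segment containing the evaluation selected in Lem.~\ref{lem:trail}.

Fix a segment and a net $n$ with a vertex assigned to it. The corresponding trail is in fast memory at the moment of the evaluation. If $n$ is an input net, follow the trail backward: one of its words is loaded during the segment or is in fast memory when the segment begins. If $n$ is an output net, follow the trail forward: one of its words is stored during the segment or is in fast memory when the segment ends. In either case at most $M+M$ words qualify, and each has only one label. So the part meets at most $2M$ input nets and at most $2M$ output nets.

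Finally, put each nonzero vertex into a part that already meets its net. This changes none of the counts.
\end{proof}

The converse is a variant of the blocking in \citet[Lem.~4.9]{BDKS16}. We split only the inputs, and we leave room in fast memory for intermediate results.

\begin{lemma}
\label{lem:seqUB}
An admissible partition with $g$ parts yields an algorithm of cost at most $720Mg$.
\end{lemma}
\begin{proof}
Let $m=\lceil M/6\rceil$. For each part, split the entries of $\A$ that it uses into $12$ groups of size at most $m$, and do the same for $\B$. Each product of the part has its factors in exactly one of the $144$ pairs of groups. For each pair, load both groups and treat its products one output entry at a time: load the running sum of that entry (if there is one), add the products to it, and store it. A pair costs at most $2m+2\cdot2M\le5M$ transfers, for a total of at most $720Mg$.

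Besides the two groups, fast memory needs room for a running sum, a product, and their sum. If $m\ge2$, then $2m+3\le6m-5\le M$. If $m=1$, a pair has at most one product, and three words suffice: evaluate it and discard its factors before loading the running sum.
\end{proof}

\begin{theorem}
\label{thm:sequential}
Let $M\ge3$, and let $h$ be the least number of parts in an admissible partition. Every sequential algorithm has cost at least $M(h-1)$. If $h>1$, some algorithm has cost at most $1440\,M(h-1)$.
\end{theorem}
\begin{proof}
An algorithm of cost $L$ satisfies $h\le L/M+1$ by Lem.~\ref{lem:seqLB}. For the upper bound, apply Lem.~\ref{lem:seqUB} with $g=h\le2(h-1)$.
\end{proof}

This is Thm.~4.10 of \citet{BDKS16}, with an explicit constant that we have not optimized. Lems.~\ref{lem:trail} and~\ref{lem:seqLB} take the place of their family of computation graphs, their Lems.~4.6 and~4.8, and the lemma they cite from \citet[Lem.~3.1]{HK81}.

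The theorem does not depend on the usual variations of the model. The proof of Lem.~\ref{lem:seqLB} uses the capacity $M$ only at segment boundaries, and it does not use the location of the initial and final words. It therefore still applies if results may overwrite operands, if multiplications are fused with additions, or if some data begin or end in fast memory. The algorithm of Lem.~\ref{lem:seqUB} needs none of these freedoms and never recomputes.

\section{Conclusion}
\label{sec:conclusion}

We have proved the parallel and sequential hypergraph bounds for SpGEMM, and their tightness, directly from the definition of an algorithm. Both lower bounds count trails crossing a boundary, that of a processor in Sec.~\ref{sec:parallel} and that of a segment in Sec.~\ref{sec:sequential}. The general theory of $S$-partitions can be avoided because every word in an SpGEMM computation belongs to exactly one net.

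Greedy pairing attains the parallel bound up to a constant factor and an additive $O(\log p)$. It sends one word per message, as does the original construction. A direction for future work is to adapt the rule to longer messages, so as to reduce latency as well.

\end{document}
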